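\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\theoremstyle{plain}
\newtheorem{myprop}[mydef]{Proposition}
\newtheorem{mythm}[mydef]{Theorem}
\newtheorem{mylemma}[mydef]{Lemma}
\newtheorem{mycor}[mydef]{Corollary}
\theoremstyle{remark}
\newtheorem{myremark}[mydef]{Remark}
\numberwithin{equation}{section}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\States}{\mathcal{X}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Ergodic Backward Stochastic Difference Equations\\ with Infinite Memory}
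\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study ergodic backward stochastic difference equations in which the noise and the driver depend on the entire past. The driver is $\gamma$-balanced, the coefficients are continuous in the past, and the noise moves on a finite graph with one closed class, with transition probabilities bounded below. If the variations of the coefficients are summable, there is a continuous stationary solution, unique up to a constant. No slower rate guarantees a bounded solution. Solutions of sublinear growth exist, with a unique ergodic constant, when the variations are $o(1/n)$. For star-shaped drivers, including all convex and concave ones, $o(n^{-1/2})$ suffices. We also construct a $\gamma$-balanced driver with variations $O(n^{-1}\log^2 n)$ for which there is no sublinear solution. The critical exponent for $\gamma$-balanced drivers is therefore $1$, against $1/2$ in the linear theory. We apply the results to ergodic control.
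\end{abstract}

\section{Introducing Ergodic BSDEs with Memory}

\subsection{Introduction}

Backward stochastic differential equations (BSDEs) describe the value of a stochastic control problem over a finite horizon. For long run average costs their place is taken by the Ergodic BSDEs of Fuhrman, Hu and Tessitore \cite{FHT}, in which the optimal cost $\lambda$ is one of the unknowns. In the discrete time framework of Cohen and Elliott \cite{CE}, such an equation reads
\begin{equation}\label{eq:EBSDE}
Y_T = Y_t - \sum_{t\le u<T}\big(f(\bX_u,Z_u)-\lambda\big) + \sum_{t\le u<T} Z_u^*M_{u+1},\qquad 0\le t<T<\infty .
\end{equation}
Here $\bX_u$ is the history of a finite state process $X$, and $M$ is its martingale difference sequence.

Building on the continuous time work of Cohen and Hu \cite{CH}, Allan and Cohen \cite{AC} proved that \eqref{eq:EBSDE} has a unique bounded stationary Markovian solution, up to a constant in $Y$. They assume that $X$ is a uniformly ergodic Markov chain, and that $f$ is $\gamma$-balanced and depends on the history only through the current state. The problem is then a nonlinear eigenproblem in finite dimensions, for which more general criteria are given by Gaubert and Gunawardena \cite{GG} and Akian, Gaubert and Hochart \cite{AGH}. In continuous time, Cohen and Fedyashov \cite{CF} allow time-periodic coefficients. Lin, Lise and Touzi \cite{LLT} allow dependence on time and on the path, for dissipative diffusions whose memory fades exponentially.

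We ask how slowly the memory may fade. Memory is measured by the $n$th variation of the coefficients, their largest change between two histories which share the last $n$ states. When $f$ does not depend on $z$, the question is governed by uniqueness of the stationary law of $X$, which has a long history. Doeblin and Fortet \cite{DF} and Walters \cite{Wal} treated summable variations, and Harris \cite{Har} and Berbee \cite{Ber} reached order $1/n$. Johansson and \"Oberg \cite{JO} showed that square summability is enough. This was relaxed to $o(n^{-1/2})$ by Johansson, \"Oberg and Pollicott \cite{JOP}, and to logarithmic variations at most $cn^{-1/2}$, $c<2$, by Berger, Conache, Johansson and \"Oberg \cite{BCJO}. The exponent $1/2$ is optimal, by Berger, Hoffman and Sidoravicius \cite{BHS}. These results cannot be applied to \eqref{eq:EBSDE} by the change of measure used in \cite{AC}, because the new transition probabilities depend on the solution and need not be continuous in the past.

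Sections 2 and 3 give estimates for discounted equations which replace the ergodicity estimates of \cite{AC}. In Section 4 we use them to remove both Markov assumptions from the theorem of Allan and Cohen, under assumptions (A1)--(A3) below. Summable variations give a unique continuous stationary solution. Variations $o(1/n)$ give a solution of sublinear growth with a unique $\lambda$, as do variations $o(n^{-1/2})$ when the driver is star-shaped.

Section 5 shows that summability cannot be relaxed for bounded solutions, and that neither exponent can be lowered. Its main result is a $\gamma$-balanced driver, with i.i.d.\ noise and variations $O(n^{-1}\log^2n)$, for which no sublinear solution exists. Thus the square summability criterion fails for nonlinear equations. Section 6 treats an ergodic control problem.

\subsection{Chains with infinite memory}

Let $\States$ be the standard basis of $\Reals^N$. We call its elements \emph{symbols}, and write $z_e=z^*e$ for $z\in\Reals^N$, $e\in\States$. Let $\Hist$ be the compact space of histories $x=(\ldots,x_{-1},x_0)$ with entries in $\States$. The history obtained by appending a symbol or a finite word $w$ to $x$ is denoted $xw$. We write $x\sim_nx'$ if the last $n$ symbols of $x$ and $x'$ agree. For $v:\Hist\to\Reals$, put
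$$\var_nv=\sup_{x\sim_nx'}|v(x)-v(x')|,\qquad v(x\,\cdot)=(v(xe))_{e\in\States}\in\Reals^N .$$
For a function or a vector, $\osc$ denotes the supremum minus the infimum.

For each $x\in\Hist$ let $g(x)$ be a probability vector. Given an initial history $x$, the process $X$ is defined by $\Prob(X_{t+1}=e\mid\F_t)=g(\bX_t)_e$, where $\bX_t=xX_1\cdots X_t$ and $\F_t=\sigma(X_1,\ldots,X_t)$. We set $M_{t+1}=X_{t+1}-g(\bX_t)$. For a driver $f:\Hist\times\Reals^N\to\Reals$, let
$$F(x,z)=f(x,z)+z^*g(x).$$
The following assumptions are in force throughout.
\begin{enumerate}
\item[(A1)] There is a directed graph on $\States$ with a vertex $o$ which can be reached from every vertex. Writing $J(x)$ for the set of successors of $x_0$, we have $g(x)_e\ge g_0>0$ for $e\in J(x)$, and $g(x)_e=0$ otherwise.
\item[(A2)] We have $|f(\cdot,0)|\le C_0$, and $f$ is $\gamma$-balanced in the sense of \cite{AC}. That is, for all $x,z,z'$ there is a probability vector $\psi$ with $\gamma g(x)\le\psi\le\gamma^{-1}g(x)$ and $F(x,z)-F(x,z')=\psi^*(z-z')$.
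\item[(A3)] There are nonincreasing sequences $a_n,b_n\to0$ such that
$$|F(x,z)-F(x',z)|\le a_n+b_n\osc z\qquad\text{whenever } x\sim_nx',\ n\ge1 .$$
\end{enumerate}
We put $\kappa=\gamma g_0$, so that $\psi_e\ge\kappa$ for $e\in J(x)$. By (A2), $F(x,z)$ depends only on the coordinates of $z$ in $J(x)$. The oscillation in (A3) may therefore be taken over those coordinates. The setting of \cite{AC} satisfies (A1)--(A3) with $a_n=b_n=0$.

\begin{myremark}\label{rem:bal}
Let $\Psi$ be a compact convex set of probability vectors, and suppose that $G(z)-G(z')\ge\min_{\psi\in\Psi}\psi^*(z-z')$ for all $z,z'$. Exchanging $z$ and $z'$ bounds the difference above by the maximum, so it equals $\psi^*(z-z')$ for some $\psi\in\Psi$. The inequality is preserved by finite-valued suprema and infima of such functions $G$. We shall check (A2) in this way.
\end{myremark}

\subsection{Solutions}

Define $\T v(x)=F(x,v(x\,\cdot))$. By (A2), $\T$ preserves order and commutes with the addition of constants, so it is nonexpansive in the supremum norm. By (A2) and (A3), it preserves continuity. The function $\T^m0$ is the initial value of the BSDE with horizon $m$ and terminal value zero.

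\begin{mydef}
A \emph{solution from $x$} is a triple $(Y,Z,\lambda)$, with $Y,Z$ adapted and $\lambda\in\Reals$, which satisfies \eqref{eq:EBSDE} when $\bX_0=x$. It is \emph{bounded} if $\sup_t\|Y_t\|_\infty<\infty$, and \emph{sublinear} if $\|Y_t\|_\infty=o(t)$. A \emph{stationary solution} is a pair $(v,\lambda)$ such that $Y_t=v(\bX_t)$ and $Z_t=v(\bX_t\,\cdot)$ give a solution from every $x$.
\end{mydef}

Equation \eqref{eq:EBSDE} is equivalent to
\begin{equation}\label{eq:step}
Y_{t+1}=Y_t+\lambda-F(\bX_t,Z_t)+Z_t^*X_{t+1}.
\end{equation}
Hence $(v,\lambda)$ is a stationary solution if and only if $\T v=v+\lambda$. For any solution, $Y$ determines $Z_t^*M_{t+1}=Y_{t+1}-\E[Y_{t+1}\mid\F_t]$. This is the usual sense in which $Z$ is unique.

\begin{mylemma}\label{lem:finite}
Every solution satisfies, almost surely,
$$|\T^m0(\bX_t)-m\lambda|\le\|Y_t\|_\infty+\|Y_{t+m}\|_\infty .$$
\end{mylemma}

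\begin{proof}
On an atom of $\F_u$, let $y_e$ be the value of $Y_{u+1}$ when $X_{u+1}=e\in J(\bX_u)$. By \eqref{eq:step}, $y$ differs from $Z_u$ by a constant on $J(\bX_u)$, and $F(\bX_u,y)=Y_u+\lambda$. Backward induction using (A2) now gives $|Y_t+m\lambda-\T^m0(\bX_t)|\le\|Y_{t+m}\|_\infty$.
\end{proof}

\section{Discounted BSDEs}

As in \cite{FHT,CH,AC}, we begin with a discounted equation. For $\alpha>0$, the contraction $(1+\alpha)^{-1}\T$ has a unique continuous fixed point $v^\alpha$, and $\|\alpha v^\alpha\|_\infty\le C_0$. The process $Y_t=v^\alpha(\bX_t)$ solves \eqref{eq:EBSDE} with $\alpha Y_u$ in place of $\lambda$. Set
$$p=\max v^\alpha-v^\alpha,\qquad q=v^\alpha-\min v^\alpha .$$
These functions are nonnegative, and
\begin{equation}\label{eq:pq}
F(x,-p(x\,\cdot))=-p(x)+\alpha v^\alpha(x),\qquad F(x,q(x\,\cdot))=q(x)+\alpha v^\alpha(x).
\end{equation}
We shall estimate the quantities
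$$D_n^\alpha=\min_{x\sim_nx'}\big(p(x)+q(x')\big)=\osc v^\alpha-\var_nv^\alpha .$$
They increase to $\osc v^\alpha$ as $n\to\infty$. The first lemma propagates bounds along the graph, as is done in \cite{GG} for finitely many states.

\begin{mylemma}\label{lem:harnack}
If $e\in J(x)$, then $p(xe)\le(p(x)+2C_0)/\kappa$ and $q(xe)\le(q(x)+2C_0)/\kappa$. Moreover, $\sup_\alpha D_n^\alpha<\infty$ for each $n$.
\end{mylemma}

\begin{proof}
By (A2) and \eqref{eq:pq}, for some $\psi$,
$$\psi^*p(x\,\cdot)=F(x,0)-F(x,-p(x\,\cdot))\le p(x)+2C_0.$$
As $p\ge0$ and $\psi_e\ge\kappa$, the bound for $p$ follows. The same argument applies to $q$.

Take a zero of $p$ and a zero of $q$. Extend each along the graph, by fewer than $N$ symbols, so that it ends in $o$. Then extend both along one path of length $n$. This bounds $D_n^\alpha$ independently of $\alpha$.
\end{proof}

\begin{mylemma}\label{lem:rec}
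For $n\ge1$,
\begin{equation}\label{eq:rec}
D_{n+1}^\alpha\le D_n^\alpha+a_n+\frac{b_n}{\kappa}(D_n^\alpha+2C_0)-\alpha(\osc v^\alpha-D_n^\alpha).
\end{equation}
\end{mylemma}

\begin{proof}
Let $x\sim_nx'$ attain $D_n^\alpha$, and put $z=v^\alpha(x\,\cdot)$, $z'=v^\alpha(x'\,\cdot)$. By Lemma \ref{lem:harnack}, the oscillation of $z'$ over $J(x')=J(x)$ is at most $(D_n^\alpha+2C_0)/\kappa$. Therefore
\begin{align*}
(1+\alpha)\var_nv^\alpha&=\big(F(x,z)-F(x,z')\big)+\big(F(x,z')-F(x',z')\big)\\
&\le\var_{n+1}v^\alpha+a_n+b_n(D_n^\alpha+2C_0)/\kappa,
\end{align*}
which rearranges to \eqref{eq:rec}.
\end{proof}

\section{Uniform Oscillation Estimates}

\subsection{$\gamma$-balanced drivers}

\begin{myprop}\label{prop:sum}
If $\sum_n(a_n+b_n)<\infty$, there is a constant $C$ such that, for all $\alpha$ and $n$,
$$\osc v^\alpha\le C,\qquad \var_nv^\alpha\le C\sum_{k\ge n}(a_k+b_k).$$
\end{myprop}

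\begin{proof}
Drop the last term of \eqref{eq:rec} and iterate to obtain
$$D_n^\alpha+2C_0\le\Big(D_1^\alpha+2C_0+\sum_ka_k\Big)\exp\Big(\sum_kb_k/\kappa\Big).$$
Letting $n\to\infty$ gives the first bound. The second follows from \eqref{eq:rec} and the identity $\var_nv^\alpha=\sum_{k\ge n}(D_{k+1}^\alpha-D_k^\alpha)$.
\end{proof}

Without summability we aim only to show that
$$\delta:=\limsup_{\alpha\downarrow0}\,\alpha\osc v^\alpha$$
vanishes. Using Lemma \ref{lem:harnack}, fix a sequence $\alpha\downarrow0$ along which $\alpha\osc v^\alpha\to\delta$ and $D_n^\alpha\to D_n\in[0,\infty)$ for every $n$. The next condition is of the type used by Harris \cite{Har} and Berbee \cite{Ber}.

\begin{myprop}\label{prop:berbee}
Let $\pi_n=\prod_{k=1}^n(1+b_k/\kappa)$. If $\sum_n\pi_n^{-1}=\infty$, then $\delta=0$.
\end{myprop}

\begin{proof}
Suppose that $\delta>0$. Passing to the limit in \eqref{eq:rec} gives $D_{n+1}\le(1+b_n/\kappa)D_n-\delta/2$ for large $n$. Thus $D_{n+1}/\pi_n\le D_n/\pi_{n-1}-\delta/(2\pi_n)$. Summing shows that $D_n$ is eventually negative, a contradiction.
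\end{proof}

\subsection{Star-shaped drivers}

\begin{mydef}
We call $f$ \emph{star-shaped} if, for some $K\ge0$, either $f$ or the reflected driver $(x,z)\mapsto-f(x,-z)$ satisfies
\begin{equation}\label{eq:star}
f(x,sz)\le sf(x,z)+K(s-1)\qquad\text{for all } x,\ z \text{ and } s\ge1 .
\end{equation}
\end{mydef}

Drivers which are concave, convex or positively homogeneous in $z$ are star-shaped, with $K=C_0$. So are the Hamiltonians of zero-sum games,
$$F(x,z)=\inf_u\sup_{u'}\big\{L(x,u,u')+z^*B^{u,u'}(x)\big\},$$
whenever $L$ is bounded on one side.

The next proof works on blocks of geometrically increasing length, an idea taken from the couplings of \cite{JOP,BCJO}. In place of a coupling we use a martingale weight, which \eqref{eq:star} allows us to move through $F$.

\begin{myprop}\label{prop:star}
If $f$ is star-shaped and $b_n=o(n^{-1/2})$, then $\delta=0$.
\end{myprop}

\begin{proof}
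Reflecting the driver replaces $v^\alpha$ by $-v^\alpha$. We may therefore assume \eqref{eq:star}, which then also holds for $F$.

Let $x\sim_nx'$ and $s\ge1$. Let $e^+$ and $e^-$ maximise and minimise $q(x'e)$ over $e\in J(x)$. By (A2) there is $\psi$ with
$$\psi^*\big(p(x\,\cdot)+sq(x'\,\cdot)\big)=F(x,sq(x'\,\cdot))-F(x,-p(x\,\cdot)).$$
By (A3), \eqref{eq:star} and \eqref{eq:pq}, the right side is at most
$$p(x)+sq(x')+\Delta+sb_n\big(q(x'e^+)-q(x'e^-)\big),$$
where
$$\Delta=a_n+(C_0+K)(s-1)-\alpha\big(v^\alpha(x)-v^\alpha(x')\big).$$
For $e\in J(x)$ define $s(e)=s-sb_n(1_{\{e=e^+\}}-1_{\{e=e^-\}})/\psi_e$. Then $\sum_e\psi_es(e)=s$, $|s(e)-s|\le sb_n/\kappa$, and
\begin{equation}\label{eq:super}
\sum_e\psi_e\big(p(xe)+s(e)q(x'e)\big)\le p(x)+sq(x')+\Delta .
\end{equation}

Suppose that $\delta>0$. Choose $\eta\in(0,1/4]$ with $3\eta(C_0+K)\le\delta/8$. Let $n$ be so large that $a_n\le\delta/8$ and $16nb_n^2\le\kappa^2\eta^2$. Start from a pair attaining $D_n^\alpha$ and the weight $s_0=1+2\eta$. Repeatedly move from $(x,x',s)$ to $(xe,x'e,s(e))$ with probability $\psi_e$. Call this process $(x^j,x'^j,s_j)$, and stop it at
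$$\tau=n\wedge\inf\{j:|s_j-s_0|>\eta\}.$$
The stopped weight is a martingale with increments at most $2b_n/\kappa\le\eta$ in absolute value. It therefore remains at least $1$. By Chebyshev's inequality, the event $\{\tau<n\}$ has probability at most $4nb_n^2/(\kappa\eta)^2\le1/4$.

By Lemma \ref{lem:harnack}, $p(x^j)+q(x'^j)$ is bounded for $j\le n$, independently of $\alpha$. Hence, for small $\alpha$ in our sequence,
$$\alpha\big(v^\alpha(x^j)-v^\alpha(x'^j)\big)=\alpha\big(\osc v^\alpha-p(x^j)-q(x'^j)\big)\ge3\delta/4,$$
and so $\Delta\le-\delta/2$ before $\tau$. By \eqref{eq:super}, the process $p(x^j)+s_jq(x'^j)+j\delta/2$, stopped at $\tau$, is a nonnegative supermartingale. On $\{\tau=n\}$ the final histories share $2n$ symbols, so
$$\tfrac34\big(D_{2n}^\alpha+n\delta/2\big)\le(1+2\eta)D_n^\alpha\le\tfrac32D_n^\alpha .$$
In the limit, $D_{2n}/(2n)\le D_n/n-\delta/4$ for all large $n$. Iterating contradicts $D_n\ge0$.
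\end{proof}

\section{Ergodic BSDEs}

\begin{mythm}\label{thm:main}
Assume (A1)--(A3).
\begin{enumerate}[(i)]
\item If $\sum_n(a_n+b_n)<\infty$, then \eqref{eq:EBSDE} has a stationary solution $(v,\lambda)$ with $v$ continuous. It is unique among such solutions, up to adding a constant to $v$, and $\var_nv\le C\sum_{k\ge n}(a_k+b_k)$.
\item Suppose that one of the following holds:
\begin{enumerate}[(a)]
\item $\sum_n\prod_{k=1}^n(1+b_k/\kappa)^{-1}=\infty$, as is the case if $b_n=o(1/n)$;
\item $f$ is star-shaped and $b_n=o(n^{-1/2})$.
\end{enumerate}
Then $m^{-1}\T^m0$ and $\alpha v^\alpha$ converge uniformly to the same constant $\lambda$, as $m\to\infty$ and $\alpha\downarrow0$. From every initial history there is a sublinear solution $(Y,Z,\lambda)$. Every sublinear solution $(Y',Z',\lambda')$ has $\lambda'=\lambda$.
\end{enumerate}
\end{mythm}

\begin{proof}
We start with (ii). Propositions \ref{prop:berbee} and \ref{prop:star} give $\alpha\osc v^\alpha\to0$. Since $\T v^\alpha=v^\alpha+\alpha v^\alpha$, monotonicity yields
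$$m\alpha\min v^\alpha-\osc v^\alpha\le\T^m0\le m\alpha\max v^\alpha+\osc v^\alpha .$$
Divide by $m$, let $m\to\infty$, and then let $\alpha\downarrow0$. It follows that $m^{-1}\T^m0$ converges uniformly to a constant $\lambda$, and that
\begin{equation}\label{eq:lam}
\|\alpha v^\alpha-\lambda\|_\infty\le\alpha\osc v^\alpha\qquad\text{for every }\alpha .
\end{equation}
Lemma \ref{lem:finite}, with $t=0$, shows that every sublinear solution has this constant.

To construct one, let $I_j=\{2^j-1,\ldots,2^{j+1}-2\}$ for $j\ge0$. For $t\in I_j$, put $\alpha=2^{-j}$ and $Z_t=v^\alpha(\bX_t\,\cdot)$. Define $Y$ forwards from $Y_0=0$ by \eqref{eq:step}, so that
$$Y_{t+1}-Y_t=v^\alpha(\bX_{t+1})-v^\alpha(\bX_t)+\lambda-\alpha v^\alpha(\bX_t).$$
By \eqref{eq:lam}, the sum of these increments over any initial part of $I_j$ is at most $2\osc v^{2^{-j}}=o(2^j)$ in absolute value. Hence $\|Y_t\|_\infty=o(t)$.

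Now consider (i), where (a) holds automatically. By Proposition \ref{prop:sum} and the Arzel\`a--Ascoli theorem, $v^\alpha-\min v^\alpha$ converges uniformly along a sequence $\alpha\downarrow0$. The limit $v$ satisfies the stated bound and $\T v=v+\lambda$.

Let $(v',\lambda')$ be another continuous stationary solution. Then $\lambda'=\lambda$ by (ii). By (A2), $u=v-v'$ satisfies $u(x)=\psi^*u(x\,\cdot)$, for some $\psi$ depending on $x$. The sets on which $u$ is maximal and minimal are therefore closed under appending symbols along the graph. Extending a point of each to $o$, and then along a common path of length $n$, gives $\osc u\le\var_nu$. As $\var_nu\to0$, $u$ is constant.
\end{proof}

\begin{mycor}
Let $f\ge f'$ be two drivers satisfying (A2), with sublinear solutions from the same history. Then their constants satisfy $\lambda\ge\lambda'$.
\end{mycor}

\begin{proof}
The functions $\T^m0$ of the two drivers are ordered, and Lemma \ref{lem:finite} applies.
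\end{proof}

\begin{myremark}
If $a_n=b_n=0$, then $\var_1v=0$, so the solution is Markovian and we recover the main theorem of \cite{AC}. Part (ii) requires no rate for $a_n$, and asserts uniqueness only of $\lambda$. For strictly positive $g$ and drivers independent of $z$, the convergence in (ii) already follows from \cite{JOP,BCJO}. Part (i) is a counterpart of the eigenfunction theorems of Walters \cite{Wal} for linear operators and Bousch \cite{Bou} for max-plus operators.
\end{myremark}

\section{Sharpness of the Conditions}

\subsection{Linear examples}

\begin{myprop}\label{prop:unbounded}
Let $\omega_n\downarrow0$ with $\sum_n\omega_n=\infty$. There is a two state equation satisfying (A1)--(A3), with $f$ independent of $z$ and $(a_n,b_n)=(\omega_n,0)$, which has no bounded solution from any history. The same holds with $(a_n,b_n)=(0,\omega_n)$.
\end{myprop}

\begin{proof}
Label the states $\pm1$, and let $h(x)=\frac12\sum_{j\ge1}(\omega_j-\omega_{j+1})x_{-j}$, so that $\var_nh\le\omega_n$. Given $x$ and $t$, let $x^\pm$ be $x$ followed by $t$ copies of $\pm1$.

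First take fair independent symbols and $f=h$. After $i\ge1$ further steps, the expectations of $f$ from $x^+$ and $x^-$ differ by $\omega_i-\omega_{i+t}$.

For the second example, take $f(x)=x_0$ and $g(x)_{\pm1}=(1\pm ch(x))/2$, where $c=1\wedge\omega_1^{-1}$. The expected symbols obey a linear recursion with nonnegative coefficients. After $i+1$ steps, the expectations of $f$ therefore differ by at least $c(\omega_i-\omega_{i+t})$.

In both cases all the differences are nonnegative, and so
$$\liminf_{m\to\infty}\big(\T^m0(x^+)-\T^m0(x^-)\big)\ge c(\omega_1+\cdots+\omega_t).$$
This is unbounded in $t$, so Lemma \ref{lem:finite} excludes a bounded solution.
\end{proof}

\begin{myremark}
The exponent $1/2$ in (b) cannot be lowered. By \cite[Theorem 1]{BHS}, for each $p>2$ there is a kernel $g$, bounded away from zero and with variations in $\ell^p$, which has two stationary laws. Its variations are $O(n^{-1/p})$, since they are monotone. Let $f$ depend on finitely many symbols, and have different integrals under these laws. Each stationary law $\pi$ satisfies $\int\T^m0\,d\pi=m\int f\,d\pi$, so $m^{-1}\T^m0$ does not converge to a constant.
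\end{myremark}

\subsection{A nonlinear example}

The rest of this section proves that the rate $o(1/n)$ in (a) is optimal up to logarithmic factors. In particular, star-shapedness cannot be dropped from (b).

\begin{mythm}\label{thm:counter}
Let $X$ be i.i.d.\ and uniform on $14$ symbols. There are $\gamma\in(0,1)$ and a driver satisfying (A2) and (A3), with
$$a_n=0\ \text{ for large } n,\qquad b_n=O\big(n^{-1}\log^2n\big),$$
for which \eqref{eq:EBSDE} has no sublinear solution from any initial history.
\end{mythm}

We shall build two deterministic machines which read words and carry nonnegative potentials. These potentials will give a subsolution and a supersolution with different values of $\lambda$. One driver can accommodate both wherever some symbol lowers the sum of the potentials. Where no symbol does, we shall show that the increments are so large, compared with the common history, that the term $b_n\osc z$ covers the discrepancy.

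Fix $W=2\cdot10^6$, $R=20W$ and $\eps=1/(200W)$. Let $\mu_0=1$ and $\mu_1=2$. For $k\ge1$, let $\ell_k$ be the least power of two with $\ell_k\ge\eps^{-1}\mu_k\log_2\mu_k$, and let $\mu_{k+1}=128\ell_k$. Put $m_k=\mu_k-1$. For $k\ge1$ and an absolute constant $C$,
\begin{equation}\label{eq:scales}
2R\ell_k<\ell_{k+1}\le C\mu_k\log^2\mu_k .
\end{equation}

Give each integer $s\ge1$ a colour $c(s)$. It is $3$ if $s=m_k$ for some $k$, it is $2$ for the other $s$ such that $s+1$ is a power of two, and it is $1$ otherwise. Set $c(0)=0$ and $c(-s)=-c(s)$. Our symbols are the $14$ pairs $e=(c,\sigma)$ with $|c|\le3$ and $\sigma=\pm1$. They act on $\mathbb Z$ by
$$e(s)=s+\sigma1_{\{c(s)=c\}}.$$
Each of these maps is nondecreasing. The mirror symbol $\bar e=(-c,-\sigma)$ satisfies $\bar e(-s)=-e(s)$.

For $k\ge0$ and $u\ge1$, let
$$d_k(u)=\mu_k2^{-\lfloor\log_2u\rfloor}1_{\{u\le m_k\}}.$$
These are even integers, with sum $\mu_k\log_2\mu_k$. For $s\ge1$,
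\begin{equation}\label{eq:d}
d_k(s)=\begin{cases}d_k(s+1)&\text{if }c(s)=1,\\ 2d_k(s+1)+2\cdot1_{\{s=m_k\}}&\text{if }c(s)\ge2.\end{cases}
\end{equation}
Define $V_k$ on $\mathbb Z$ by
$$V_k(s)=\sum_{u>s}d_k(u),\qquad V_k(-s)=V_k(0)+\sum_{u=1}^s\big(d_k(u)+1\big)\qquad(s\ge0).$$
Then $V_0(s)=\max(-s,0)$, and for $k\ge1$,
\begin{equation}\label{eq:V}
0\le V_k-V_0\le2\eps\ell_k .
\end{equation}
Finally, define the \emph{income}
$$i_k(s)=-\sgn s+1_{\{-m_{k+1}<s<m_k\}},$$
where $\sgn0=0$. We call the indicator the \emph{bonus}.

\begin{mylemma}\label{lem:pair}
Let $s\le m_k$ and $\tilde s\le m_{\tilde k}$, and put
$$y_e=V_k(e(s))-V_k(s)+V_{\tilde k}(\bar e(\tilde s))-V_{\tilde k}(\tilde s).$$
Then one of the following holds:
\begin{enumerate}[(I)]
\item $\min y\le-1$ and $\max y\le5|\min y|$;
\item $\min y=0$, $\max y\le2$ and $i_k(s)+i_{\tilde k}(\tilde s)\le0$;
\item $\min y=0$, $\max y\le2$, $s=\tilde s=0$ and $k=\tilde k\ge1$.
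\end{enumerate}
\end{mylemma}

\begin{proof}
Some symbol moves neither point, so $y$ has a zero entry. If $s<m_k$, a step up lowers $V_k$ by at least $1$, and a step down raises it by at most twice as much. If $s=m_k$, a step up leaves $V_k$ unchanged, and a step down raises it by at most $2$.

Suppose that $c(s)\ne-c(\tilde s)$. Each symbol then moves at most one point. Thus (I) holds unless $s=m_k$ and $\tilde s=m_{\tilde k}$, in which case (II) holds.

Suppose that $s=\tilde s=0$. The nonzero entries of $y$ are $1\pm(d_k(1)-d_{\tilde k}(1))$. We obtain (I) if $k\ne\tilde k$, (II) if $k=\tilde k=0$, and (III) otherwise.

In the remaining case we may assume, by symmetry, that $s\ge1$ and $\tilde s=-t$, with $c(t)=c(s)$. The nonzero entries are $1-u$ and $u'-1$, where
$$u=d_k(s+1)-d_{\tilde k}(t+1),\qquad u'=d_k(s)-d_{\tilde k}(t)$$
are even. If $c(s)=1$, then $u'=u$ and (I) holds. Otherwise \eqref{eq:d} gives
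$$u'=2u+2\big(1_{\{s=m_k\}}-1_{\{t=m_{\tilde k}\}}\big).$$
If $u\ge2$, then $u'-1\le5(u-1)$. If $u\le-2$, then $u'-1\le u-1$. In both cases (I) holds. If $u=0$, then (I) holds unless $s=m_k$ and $t\ne m_{\tilde k}$. In that event $d_{\tilde k}(t+1)=0$ and $c(t)=3$, so $t\ge m_{\tilde k+1}$. The incomes are then $-1$ and $1$, and (II) holds.
\end{proof}

\subsection{The two machines}

A machine has a \emph{level} $k\ge0$, a \emph{position} $s\le m_k$ and a \emph{reserve} $r$, all initially zero. Its \emph{clock} counts the symbols read. It is \emph{active} if $k\ge1$ and \emph{rests} if $k=0$. Let $\bar r=R\ell_1$, and put $\chi(r)=\eps$ for $r\le\bar r$ and $\chi(r)=-4\eps$ for $r>\bar r$.

\begin{mydef}
On reading $e$, a machine with period $P$ does the following, in order.
\begin{enumerate}
\item It replaces $(s,r)$ by $\big(e(s)\wedge m_k,\ r+i_k(s)+\chi(r)\big)$ and advances its clock.
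\item If it is active, and either $r<\ell_k$ or its current session has lasted $10\ell_k$ steps, it sets $k=0$ and replaces $s$ by $s\wedge0$.
\item If no session is running, it looks for the largest $j\ge1$ such that $P\ell_j$ divides the clock and $2\ell_j\le r\le R\ell_{j+1}$. If there is one, it sets $k=j$ and starts a \emph{session of order $j$}, which runs for the next $30\ell_j$ steps.
\end{enumerate}
The first machine has period $1000$. The second has period $1001$ and reads $\bar e$ in place of $e$. Its variables carry a tilde.
\end{mydef}

A session of order $j$ consists of at most $10\ell_j$ active steps, followed by at least $20\ell_j$ steps of rest. As $\ell_i$ divides $\ell_j$ for $i\le j$, all earlier sessions of order at most $j$ have ended when the clock reaches a multiple of $P\ell_j$. The reserve remains nonnegative, and its increments lie in $[-1-4\eps,3]$. At rest they are at least $-4\eps$. By rule 2, it follows that
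\begin{equation}\label{eq:session}
\ell_j/2\le r\le2R\ell_{j+1}\qquad\text{throughout a session of order }j .
\end{equation}

The next lemma shows that the reserves grow along every word which both machines read. Coprime periods are a standard device for making two unsynchronised schedules meet.

\begin{mylemma}\label{lem:growth}
There is a constant $C$ with the following property. If the machines have read words $w$ and $\tilde w$ with a common suffix of length $n$, then $n\le C(1+r+\tilde r)$.
\end{mylemma}

\begin{proof}
Count time from the start of the common suffix, and continue that suffix arbitrarily. Let $S_t$ be the sum of the reserves at time $t$. Let $\tau\le\infty$ be the first time at which both machines rest.

\emph{Step 1: $t\le120S_t$ for $t\le\tau$.} Let $0<t\le\tau$, and let $j$ be the highest level used during $[0,t)$. Any session of order $j$ which is active at some time in $[0,t)$ is still running at time $t$. Otherwise the other machine would have been active during its last $20\ell_j$ steps, which is impossible at levels up to $j$. Hence $S_t\ge\ell_j/2$, and all levels used during $[0,t-30\ell_j)$ are below $j$. By induction, $t\le30(\ell_1+\cdots+\ell_j)\le60\ell_j$.

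We may now assume that $\tau<\infty$. From time $\tau$ on we have $s+\tilde s\le0$, because the symbols act monotonically and the other operations only lower positions. The sum of the incomes is therefore nonnegative. Call a step \emph{good} if this sum is at least $1$. A step is good if either machine receives its bonus, or if one has a negative position while the other rests. For $t\ge\tau$,
\begin{equation}\label{eq:S}
S_{t+1}-S_t\ge1_{\{t\text{ is good}\}}-8\eps .
\end{equation}

\emph{Step 2.} Let $I$ be an interval of $W\ell_j$ steps after $\tau$, on which $R\ell_j/4\le S_t\le R\ell_{j+1}$. Suppose that $I$ meets no session of order above $j$. We claim that $I$ contains at least $\ell:=\ell_j$ good steps.

Call the machine with the larger reserve at the start of $I$ rich, and the other poor. The rich reserve is at least $R\ell/8-2W\ell\ge2\ell$ throughout $I$. The periods are coprime and their product is less than $W-200$. There are thus times $a$ and $b\in[a+5\ell,a+6\ell]$, with $[a,a+200\ell)\subset I$, at which the rich and the poor clock, respectively, are multiples of $\ell$ times their period. The rich machine starts a session of order $j$ at time $a$, and has level $j$ during $[a,a+10\ell)$.

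Suppose that one of the positions is at most $-m_{j+1}$ at some time in $[a,a+10\ell)$. It then stays negative for the next $100\ell$ steps. The sessions of the other machine which meet these steps lie in an interval of length $160\ell$, and at most a third of each is active. So that machine rests during more than $\ell$ of these steps, and the claim follows.

Otherwise, at any step in $[a,b)$ which is not good, the rich machine has no bonus and so stands at $m_j$. The poor machine then has a negative position, and income at least $1$. If $[a,b)$ has fewer than $\ell$ good steps, the poor reserve at time $b$ is at least $4\ell-\ell-24\eps\ell$. The poor machine therefore starts a session of order $j$ at time $b$, and stays active during $[b,b+\ell)$. At each of these steps both levels equal $j$, and one position lies in $(-m_{j+1},0]$. That machine receives its bonus, which proves the claim.

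\emph{Step 3.} Let $t\ge\tau$ and $S:=S_t\ge\bar r$, and put $T=\lceil10WS\rceil$. By \eqref{eq:S}, the sum of the reserves is at least $S/2$ on $[t,t+T]$. We claim that it exceeds $2S$ at some time in this interval.

Suppose not, and choose $j\ge1$ with $R\ell_j\le2S<R\ell_{j+1}$. By \eqref{eq:session} and \eqref{eq:scales}, a session of order above $j$ which meets the interval has order $j+1$, and can exist only if $\ell_{j+1}\le4S$. There are at most $2\big(T/(1000\ell_{j+1})+2\big)$ such sessions.

Cut the interval into pieces of length $W\ell_j\le S/10$, discarding the remainder. Each such session meets pieces of total length at most $32\ell_{j+1}$. The pieces meeting none of them therefore have total length at least
$$T-0.064\,T-512S-S/10\ge T/2 .$$
Step 2 gives at least $T/(2W)\ge5S$ good steps. By \eqref{eq:S}, $S_{t+T}>2S$, a contradiction.

\emph{Step 4.} After $\tau$, the sum $S_t$ increases by at least $2\eps$ per step until it reaches $\bar r$. Let $t_0\ge\tau$ be the first time with $S_{t_0}\ge\bar r$. By Step 1, $t\le C(1+S_t)$ for $t\le t_0$. Let $t_{i+1}$ be the first time after $t_i$ at which the sum exceeds $2S_{t_i}$. Step 3 gives $t_{i+1}\le t_0+22WS_{t_i}$, and $S_t\ge S_{t_i}/2$ on $[t_i,t_{i+1}]$. The lemma follows.
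\end{proof}

\subsection{Construction of the driver}

Suppose that the first machine has read the word $w$. Let $\nu$ be the number of steps left in its session, with $\nu=0$ if none is running. Define its potential and a vector $\xi(w)$ by
\begin{align*}
\phi(w)&=10V_k(s)+r-\eps\nu,\\
\xi(w)_e&=10\big(V_k(e(s))-V_k(s)\big)+i_k(s)+\chi(r)+\eps .
\end{align*}
Define $\tilde\phi$ and $\tilde\xi$ in the same way for the second machine, using $\bar e$. By \eqref{eq:V}, rules 2 and 3 do not increase the potential. Together with \eqref{eq:session}, this gives
\begin{equation}\label{eq:phi}
\phi(w)\ge r/2\ge0,\qquad \phi(we)\le\phi(w)+\xi(w)_e ,
\end{equation}
and likewise for $\tilde\phi$.

We have $\min\xi(w)<0$ unless $k=s=0$ and $r\le\bar r$. In that case $\min\xi(w)=2\eps$ and $\phi(w)\le\bar r$. By always appending a minimising symbol, we obtain words of every length with $\phi\le\bar r+1$. The same holds for $\tilde\phi$.

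Let $\theta=\eps/100$, and define
$$\M(z)=(1-\theta)\min z+\frac{\theta}{14}\sum_ez_e .$$
This is the minimum of $\psi^*z$ over probability vectors with all entries at least $\theta/14$.

\begin{mylemma}\label{lem:compat}
There is an integer $C_1\ge1$ such that the following holds, with $n_k=C_1\ell_{k+1}$. Let $w,\tilde w$ have a common suffix of length $n$. Then $\M(\xi(w)+\tilde\xi(\tilde w))\le6$. Moreover $\M(\xi(w)+\tilde\xi(\tilde w))\le-\eps/2$, unless either $n\le n_0$ or
$$\tilde k\ge1,\qquad n\le n_{\tilde k},\qquad \osc\tilde\xi(\tilde w)\ge10\mu_{\tilde k}.$$
\end{mylemma}

\begin{proof}
With $y$ as in Lemma \ref{lem:pair}, the quantity in question is $10\M(y)+h$, where
$$h=i_k(s)+i_{\tilde k}(\tilde s)+\chi(r)+\chi(\tilde r)+2\eps\le5 .$$
In case (I) it is at most $-10(1-6\theta)+5<-1$. In cases (II) and (III) it is at most $20\theta+h\le6$.

In case (II) we have $h\le-\eps$ unless $r,\tilde r\le\bar r$, and then $n$ is bounded by Lemma \ref{lem:growth}. In case (III), Lemma \ref{lem:growth} and \eqref{eq:session} give $n\le C_1\ell_{\tilde k+1}$ for a suitable $C_1$. The bound on the oscillation holds there because $d_{\tilde k}(1)=\mu_{\tilde k}$.
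\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
Choose $k_0$ with $1/\mu_{k_0}\le\theta/28$, and put
$$(a_n,b_n)=\begin{cases}(7,\ 1/\mu_{k_0})&\text{if }0\le n\le n_{k_0},\\ (0,\ 1/\mu_k)&\text{if }n_{k-1}<n\le n_k,\ k>k_0 .\end{cases}$$
In the second case $\mu_k\le n\le CC_1\mu_k\log^2\mu_k$, by \eqref{eq:scales}. Hence $b_n=O(n^{-1}\log^2n)$.

Let $n(x,w)\le|w|$ be the length of the longest common suffix of a history $x$ and a word $w$. In the manner of McShane's extension \cite{McS}, define
$$F(x,z)=\sup_w\big\{\M(z+\xi(w))-a_{n(x,w)}-b_{n(x,w)}\osc z\big\},$$
and $f(x,z)=F(x,z)-\frac1{14}\sum_ez_e$.

The first paragraph of the proof of Lemma \ref{lem:pair} shows that $\M(\xi(w))\le4$. Taking $w$ empty for the lower bound, we obtain $-7\le F(x,0)\le4$. Each function in the supremum satisfies the inequality of Remark \ref{rem:bal}, for the set of probability vectors with entries at least $\theta/28$. Hence (A2) holds with $\gamma=\theta/2$. If $x\sim_nx'$, then $n(x,w)$ and $n(x',w)$ are either equal or both at least $n$. Hence (A3) holds.

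Fix any history $x$ and a large integer $j$. Put $t=n_j+1$ and $m=\ell_{j+1}/8$. Choose words $w_0,\tilde w_0$ of length $t$ with $\phi(w_0),\tilde\phi(\tilde w_0)\le\bar r+1$. Let $w,\tilde w$ be extensions of these by at most $m$ symbols. By \eqref{eq:phi}, their reserves are at most $2\bar r+2+3m<\ell_{j+1}/2$. By \eqref{eq:session}, their levels are at most $j$. In particular $\osc\xi(w)\le30\mu_j$, and taking $w$ itself in the supremum gives
\begin{equation}\label{eq:sub}
F(xw,-\xi(w))\ge-30\mu_j/\mu_{j+1}\ge-\eps/4 .
\end{equation}

Next let $w'$ be any word, and let $n$ be the length of its longest common suffix with $\tilde w$. In the exceptional cases of Lemma \ref{lem:compat} we have $n\le n_j<|\tilde w|$, so that $n(x\tilde w,w')=n$. In these cases we also have $a_n+b_n\osc\tilde\xi(\tilde w)\ge7$. Every term of the supremum is therefore at most $-\eps/2$, that is,
\begin{equation}\label{eq:sup}
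F(x\tilde w,\tilde\xi(\tilde w))\le-\eps/2 .
\end{equation}

Backward induction using \eqref{eq:phi}, \eqref{eq:sub} and \eqref{eq:sup} now gives
$$\T^m0(xw_0)\ge-\phi(w_0)-m\eps/4,\qquad \T^m0(x\tilde w_0)\le\tilde\phi(\tilde w_0)-m\eps/2 .$$
These values differ by at least $m\eps/4-2\bar r-2$. Both words have positive probability, and $t=8C_1m+1$. If there were a sublinear solution from $x$, Lemma \ref{lem:finite} would make the difference $o(m)$ as $j\to\infty$. So there is none.
\end{proof}

\section{Optimal Ergodic Control}

Hamiltonians of control problems are concave, so they fall under the weaker condition (b). Let $\mathcal U$ be a nonempty set, and let $L:\Hist\times\mathcal U\to\Reals$ be a bounded cost. Let $g$ satisfy (A1), and let $B^u(x)$ be probability vectors with $\gamma g(x)\le B^u(x)\le\gamma^{-1}g(x)$. Under an adapted control $U$, the next symbol has law $B^{U_t}(\bX_t)$. The cost of $U$ from the history $x$ is
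$$\mathcal J(x,U)=\limsup_{T\to\infty}\frac1T\,\E_x^U\Big[\sum_{0\le t<T}L(\bX_t,U_t)\Big].$$

\begin{mythm}
Suppose that $\sup_u\var_nL(\cdot,u)\to0$ and $\sup_{u,e}\var_nB^u(\cdot)_e=o(n^{-1/2})$. Then Theorem \ref{thm:main}(ii) applies to
$$F(x,z)=\inf_{u\in\mathcal U}\big\{L(x,u)+z^*B^u(x)\big\},$$
and its constant satisfies $\lambda=\min_U\mathcal J(x,U)$ for every $x$.
\end{mythm}

\begin{proof}
The function $F$ is concave in $z$, satisfies (A2) by Remark \ref{rem:bal}, and satisfies (A3) with $b_n=o(n^{-1/2})$. Let $(Y,Z,\lambda)$ be a sublinear solution from $x$. We follow the verification argument of \cite{AC}. By \eqref{eq:step},
$$\E_x^U[Y_{t+1}-Y_t\mid\F_t]=\lambda-F(\bX_t,Z_t)+Z_t^*B^{U_t}(\bX_t)\ge\lambda-L(\bX_t,U_t).$$
Summing, and using $\|Y_T\|_\infty=o(T)$, gives $\mathcal J(x,U)\ge\lambda$. On each of the finitely many atoms of $\F_t$, choose $U_t$ to attain the infimum at $(\bX_t,Z_t)$ to within $2^{-t}$. The same calculation then gives $\mathcal J(x,U)=\lambda$.
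\end{proof}

\section{Conclusion}

Under (A1)--(A3), the existence and uniqueness theorem for discrete time Ergodic BSDEs holds with summable variations in place of the Markov assumptions. No slower rate guarantees a bounded solution. Sublinear solutions tolerate longer memory, to an extent which depends on the shape of the driver. The critical exponent is $1/2$ for star-shaped drivers and $1$ for general $\gamma$-balanced drivers.

We have not determined the exact boundary for general drivers. It lies between a constant multiple of $1/n$ and a constant multiple of $n^{-1}\log^2n$. The example of Theorem \ref{thm:counter} also has a small $\gamma$, and we do not know whether $\gamma$ can be taken close to $1$.

\end{document}
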